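# Almost Everywhere Posterior Convergence of Rough Matérn Regression Under Arbitrary Random Designs and Possible Misspecifications

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Gaussian process regression predicts correctly at almost every covariate value when the regression function has no smoothness at all. The data are independent and identically distributed, with covariates in $[0,1]^d$, nondegenerate noise and $E[Y^2\log^+|Y|]<\infty$. The covariance function is fixed. The normal likelihood may be misspecified, and its scale has a prior that is thin near zero and supports the true root mean square error.

Our main result is that Matérn priors of smoothness $\nu\le1$ in the plane, and $\nu\le1/2$ in three dimensions, give almost sure posterior consistency at almost every point for **every** covariate distribution. This includes the exponential covariance and, in the plane, Whittle's covariance. The proof rests on a maximal inequality for the kernel's eigenfunction expansion whose constant does not depend on the covariate distribution.

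For covariates with a density, we obtain consistency for all Matérn priors in all dimensions. In contrast, every infinitely smooth stationary prior with a spectral density diverges almost everywhere for some design and some continuous regression function, already on the line.

**Keywords:** *Almost everywhere convergence; Gaussian process; Matérn covariance; Maximal inequality; Misspecification; Universal pointwise consistency.*

## 1 Introduction

Gaussian process regression is mostly used to predict a response at a given covariate value. Its asymptotic theory, however, mostly concerns errors averaged over the covariates. See Choi and Schervish (2007) and van der Vaart and van Zanten (2011) for posteriors, Kleijn and van der Vaart (2006) for misspecified errors, and Christmann and Steinwart (2007) for kernel estimators.

The pointwise and uniform results we know of require regularity of the truth. Examples are Eggermont and LaRiccia (2006), Thorpe and Johansen (2015), Yang et al. (2017) and Fischer and Steinwart (2020). Vazquez and Bect (2009) discuss pointwise consistency without noise.

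Chatterjee and Bhattacharya (2018) proposed a much less restrictive setting. Their covariate law is arbitrary, the error scale ranges over the whole half-line, and the truth is only bounded and measurable. Using the theory of Shalizi (2009), they argued that the posterior predictive distribution approaches the true one despite certain discontinuities. But the Kullback–Leibler rate underlying that approach is an average over the covariates, so it does not determine the prediction at a fixed point. We therefore ask: *for which Gaussian process priors does the posterior converge to the truth at almost every point, whatever the covariate law and the regression function?*

For local averaging estimators this is the classical question of universal pointwise consistency (Devroye, 1981; Greblicki et al., 1984; Győrfi et al., 2002). Those estimators have explicit nonnegative weights, to which covering theorems apply. Gaussian process weights are implicit and change sign. When the covariates accumulate near a curve or a fractal, different directions are smoothed at very different scales.

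We obtain three answers, under the assumptions of Section 2.1.

1. Posterior consistency at almost every point is equivalent to almost everywhere convergence of a deterministic orthogonal series (Theorem 1).
2. If the reproducing kernel Hilbert space is the Sobolev space $H^s$ with $\max(1,d/2)<s\le2$, the series converges for every design and every square integrable truth (Theorems 2 and 3). For designs with a density, every $s>d/2$ is allowed.
3. For infinitely smooth stationary priors with a spectral density, the series can diverge almost everywhere, even under a correctly specified model (Theorem 4).

To our knowledge, the second result is the first universal pointwise consistency theorem for multivariate Gaussian process regression. We do not settle singular designs when $s>2$.

### 1.1 A briefing of the main ideas

The heart of the paper is the maximal inequality of Theorem 2. Its closest predecessor is the matrix weighted Doob inequality (Culiuc and Treil, 2015; Petermichl et al., 2018), which controls piecewise polynomial projections for arbitrary measures. Those projections split into blocks of bounded rank, whereas a Gaussian process fit has no such splitting. One might instead use the running maximum as a test function, as in the pathwise proof of Doob's inequality (Acciaio et al., 2013). But $H^s$ is not closed under maxima when $s\ge3/2$ (see Bourdaud and Meyer, 1991).

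We penalize all partial derivatives at a scale adapted to the design, and then remove the penalties one at a time. With all penalties present, a smoothed running maximum is a valid test function. To remove one penalty, we construct reference functions of controlled total norm whose slopes dominate those of the fit. Where the freed derivative is the dominant one, the change in the fit is bounded pointwise by the residuals of these references, up to square summable errors. The residuals are controlled by induction.

Section 2 gives the setup and the convergence results. Section 3 treats infinitely smooth priors, and Section 4 concludes. All proofs are in the supplement that follows.

## 2 The Gaussian process regression setup

Let $\mathcal X=[0,1]^d$. The posterior $\pi(\cdot\mid D_n)$ given $D_n=(X_i,Y_i)_{i\le n}$ is computed from the working model

$$Y_i=\eta(X_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,\sigma^2),\qquad \eta\sim GP(0,c),\qquad \sigma\sim\pi_\sigma,$$

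with $\eta$ and $\sigma$ independent a priori. Let $H$ be the reproducing kernel Hilbert space of $c$ on $\mathcal X$. Let $F_n^x$ be the posterior predictive law of a new response at $x$,' and let $\rho_{TV}$ denote total variation distance.

### 2.1 Assumptions and their discussions

- **(A1)** The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$. The law $Q$ of $X$ is any Borel probability measure on $\mathcal X$.
- **(A2)** $E[Y^2\log^+|Y|]<\infty$. With $\eta_0(x)=E[Y\mid X=x]$, we have $\sigma_0^2=E(Y-\eta_0(X))^2>0$.
- **(A3)** For some $C,\gamma>0$, $c(x,x)+c(y,y)-2c(x,y)\le C|x-y|^\gamma$. Also, $H$ is dense in $C(\mathcal X)$.
- **(A4)** The support of $\pi_\sigma$ contains $\sigma_0$, and $\int\exp(\sigma^{-a})\,d\pi_\sigma<\infty$ for some $a>0$.

We consider two classes of priors. Each satisfies (A3).

- **(A5)** $H=H^s(\mathcal X)$ with equivalent norms, for some $s>d/2$.
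- **(A6)** $c$ is stationary, with a nonzero spectral density that has finite moments of all orders.

#### 2.1.1 Discussion of the assumptions

Assumptions (A1) and (A2) allow singular designs, an unbounded and everywhere discontinuous $\eta_0$, and skewed, heteroscedastic or thick-tailed errors. Assumption (A4) holds for every inverse gamma prior on $\sigma^2$.

The Matérn covariance of smoothness $\nu$ satisfies (A5) with $s=\nu+d/2$. Only equivalence of norms is required, so stationarity plays no role in (A5). The squared exponential covariance satisfies (A6).

We call the posterior **almost everywhere consistent** if, with probability one, for $Q$-almost every $x$ and all $\varepsilon>0$,

$$\pi\big(|\eta(x)-\eta_0(x)|>\varepsilon\mid D_n\big)\to0,\qquad \rho_{TV}\big(F_n^x,\,N(\eta_0(x),\sigma_0^2)\big)\to0. \tag{2.1}$$

### 2.2 Posterior convergence

Let $(\tau_k,e_k)$ be the eigenvalues and continuous orthonormal eigenfunctions of the operator with kernel $c$ on $L^2(Q)$. By (A3), they form a complete system. Put

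$$\Lambda_jf=\sum_{\tau_k\ge2^{-j}}\langle f,e_k\rangle_Q\,e_k,\qquad \bar\eta_j=\Lambda_j\eta_0 .$$

**Theorem 1.** *Assume (A1)–(A4). With probability one, for $Q$-almost every $x$, (2.1) holds with $\eta_0(x)$ replaced by $\bar\eta_{\lfloor\log_2n\rfloor}(x)$. Hence the posterior is almost everywhere consistent if and only if $\Lambda_j\eta_0\to\eta_0$ $Q$-almost everywhere.*

Our main theorem controls this series.

**Theorem 2.** *Assume (A5) with $1<s\le2$. There is a constant $C$, depending only on the kernel, such that for every probability measure $Q$ on $\mathcal X$ and every $f\in L^2(Q)$,*

$$\int\sup_{j\ge0}|\Lambda_jf|^2\,dQ\le C\int f^2\,dQ .$$

*In particular, $\Lambda_jf\to f$ $Q$-almost everywhere.*

**Theorem 3.** *Assume (A1), (A2), (A4) and (A5). The posterior is almost everywhere consistent in each of the following cases:*

*(i) $1<s\le2$, with $Q$ arbitrary;*

*(ii) $Q$ has a Lebesgue density, with $s>d/2$ arbitrary.*

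Case (i) contains the Matérn priors with $0<\nu\le1$ for $d=2$ and $0<\nu\le1/2$ for $d=3$. In both dimensions it also contains the thin-plate spline prior with a proper normal prior on the affine part. In case (ii), the density need not be bounded above or below.

### 2.3 Consequences of model misspecification

Suppose the true errors are normal and homoscedastic. Then the limit in (2.1) is the true conditional law of the response. So under the conditions of Theorem 3, prediction is asymptotically exact at almost every point, even when $\eta_0$ differs on a set of positive $Q$-measure from every continuous function.

For other errors, the posterior still recovers the conditional mean at almost every point. The limiting predictive law then has variance $\sigma_0^2$, the average conditional variance.

## 3 Infinitely smooth priors

Smooth sample paths and full prior support do not imply the conclusion of Theorem 3.

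**Theorem 4.** *Assume (A6), with any $d\ge1$. There are a design $Q$, supported on a line segment, and a continuous function $\eta_0$ such that*

$$\limsup_j|\Lambda_j\eta_0|=\infty\qquad Q\text{-almost everywhere}.$$

*If $Y=\eta_0(X)+\epsilon$ with independent $\epsilon\sim N(0,\sigma_0^2)$, $\sigma_0>0$, and (A1) and (A4) hold, then with probability one, for $Q$-almost every $x$,*

$$\limsup_n\rho_{TV}\big(F_n^x,\,N(\eta_0(x),\sigma_0^2)\big)=1 .$$

Here the likelihood is correct, and $\eta_0$ lies in the support of the prior for the uniform norm. The construction is in the spirit of Menshov's divergent orthogonal series. It uses the fact that smooth kernels act like polynomial regression on small clusters (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021). Karvonen and Oates (2026) give other reasons to avoid analytic kernels. Theorem 4 also covers infinitely smooth kernels that are not analytic.

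## 4 Conclusion

The exponential covariance in two and three dimensions, and Whittle's covariance in the plane, share the design-free pointwise consistency of local averaging. The squared exponential covariance does not.

We leave open singular designs with $s>2$, where our method would have to treat derivatives of several orders together. We have also not treated non-normal working likelihoods or estimated covariance parameters.

---

# Supplementary Material

## S-1 Preliminaries

Constants $C$ may change from line to line. Put

$$\|g\|_-=\sup_{\|u\|_H\le1}\langle g,u\rangle_Q,\qquad\text{so that}\qquad\|g\|_-^2=\sum_k\tau_k\langle g,e_k\rangle_Q^2 .$$

Summing geometric series gives

$$\sum_j\big(2^{-j}\|\Lambda_jf\|_H^2+2^j\|f-\Lambda_jf\|_-^2\big)\le4\|f\|_Q^2. \tag{S.1}$$

For $u\in H$, the orthogonal decomposition $\Lambda_jf-u=\Lambda_j(f-u)-(u-\Lambda_ju)$ gives

$$\|\Lambda_jf-u\|_Q^2\le2^j\|f-u\|_-^2+2^{-j}\|u\|_H^2. \tag{S.2}$$

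## S-2 Proof of Theorem 2

Until the last paragraph of this section, constants depend only on $d$ and $s$. Put $t=s-1\in(0,1]$. For $A\subset\mathcal X$, let

$$[D]_A^2=\iint_{A\times A}\frac{|D(x)-D(y)|^2}{|x-y|^{d+2t}}\,dx\,dy\quad(t<1),\qquad [D]_A^2=\int_A|\nabla D|^2dx\quad(t=1).$$

Set $\|D\|_t^2=\|D\|_{L^2(dx)}^2+[D]_{\mathcal X}^2$ and $\|u\|_s^2=\|u\|_{L^2(dx)}^2+\|\nabla u\|_t^2$. Functions may take values in a separable Hilbert space. Squared norms are then summed over coordinates, so the constants do not depend on that space.

### S-2.1 Cells adapted to the design

Cubes are closed. Write $|I|$ for the side of $I$, $aI$ for its concentric dilate, and $D_I$ for the Lebesgue mean of $D$ on $I$.

Fix $\lambda\in(0,1]$ and put $\mu_I=\lambda|I|^{d-2s}$. As in Birman and Solomyak (1967), define the **cells** to be the maximal dyadic cubes $I\subset\mathcal X$ with $Q(3I)<\mu_I$. This condition fails for $\mathcal X$, holds for all small cubes, and passes from $I$ to any smaller cube whose triple lies in $3I$. So the cells tile $\mathcal X$, and maximality gives the following.

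- **(C1)** $Q(3I)<\mu_I\le CQ(7I)$. The sides of touching cells differ by a factor of at most $2$. A cell meeting $9I$ has side less than $16|I|$.

Call a cell $R$ *regular* if no smaller cell meets $9R$. By (C1), the sets $9R\cap\mathcal X$ with $R$ regular have bounded overlap. If $I$ is not regular, pass to a smaller cell meeting $9I$, and repeat. The sides at least halve at each step, so we reach a regular cell $I^\circ$ with $9I^\circ\subset30I$. Only boundedly many cells of each size lead to a given $R$. Since $2s>d$, this yields:

- **(C2)** $\sum_{I:\,I^\circ=R}\mu_I\le C\mu_R$.

Let $\ell(x)$ be the side of the cell containing $x$, and let $I^*=\frac54I\cap\mathcal X$. The sets $I^*$ and $J^*$ meet only when $I$ and $J$ touch, written $J\sim I$. Their intersection then has volume comparable to $|I|^d$.

Take a smooth partition of unity $(\varphi_I)$ on $\mathcal X$ such that $\varphi_I$ vanishes off $I^*$, $\varphi_I\ge1/C$ on $I$, and $|\nabla^k\varphi_I|\le C|I|^{-k}$ for $k\le2$. Define

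$$\|D\|_I^2=|I|^{-2t}\int_{I^*}|D|^2dx+[D]_{I^*}^2 .$$

Then

$$\sum_I\|D\|_I^2\asymp\|D\|_t^2+\int|D|^2\ell^{-2t}dx. \tag{S.3}$$

For $t<1$ this holds because two points lying in no common $I^*$ satisfy $|x-y|\ge\max(\ell(x),\ell(y))/8$. We also use the scaled Poincaré, product and Sobolev inequalities:

$$\|D-D_I\|_I\le C[D]_{I^*},\qquad \|gD\|_I\le C(\|g\|_\infty+|I|\,\|\nabla g\|_\infty)\|D\|_I,\qquad \operatorname{osc}_{I^*}u\le C|I|^{s-d/2}\|\nabla u\|_I. \tag{S.4}$$

For a function $u$, a vector field $b$ and $S\subset\{1,\dots,d\}$, define

$$\|u,b\|_\lambda^2=\lambda\Big(\|u\|_s^2+\|b\|_t^2+\int|\nabla u-b|^2\ell^{-2t}dx\Big),$$

$$\|u\|_{S,\lambda}^2=\lambda\Big(\|u\|_s^2+\sum_{i\notin S}\int|\partial_iu|^2\ell^{-2t}dx\Big).$$

Let $\nabla_Su$ be the gradient with its coordinates outside $S$ set to zero. Then $\|u,\nabla_Su\|_\lambda\le\sqrt2\,\|u\|_{S,\lambda}$. Conversely, $\|u\|_{S,\lambda}\le\|u,b\|_\lambda$ whenever the coordinates of $b$ outside $S$ vanish. Finally, put

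$$\|w\|_{*,\lambda}=\sup\{\langle w,u\rangle_Q:\|u\|_{\emptyset,\lambda}\le1\}.$$

### S-2.2 Three estimates

**Lemma S.1.** *For $K\ge1$, $\|u,b\|_{\lambda/K}\le CK^{-1/(2s)}\|u,b\|_\lambda$. The same holds for $\|u\|_{S,\lambda}$.*

*Proof.* Primes refer to $\lambda'=\lambda/K$, whose cells refine those of $\lambda$. Let $J$ be a $\lambda$-cell.

The $\lambda'$-cells $I\subset J$ with $|I|\le|J|/16$ satisfy $30I\subset3J$. By (C1), (C2) and bounded overlap, their weights $\mu_I'$ sum to at most $CQ(3J)\le C\mu_J$. The other $\lambda'$-cells in $J$ are boundedly many, and each has $\mu'_I\le C\mu_J$. Thus

$$\int_J(\ell')^{-2s}dx\le CK|J|^{d-2s}.$$

Since $s>d/2$, we have $H^t\subset L^{2s}$, and scaling gives $\|D\|_{L^{2s}(J)}^2\le C|J|^{d/s-d+2t}\|D\|_J^2$. By Hölder's inequality,

$$\lambda'\int_J|D|^2(\ell')^{-2t}dx\le\lambda'\|D\|_{L^{2s}(J)}^2\Big(\int_J(\ell')^{-2s}dx\Big)^{t/s}\le CK^{-1/s}\lambda\|D\|_J^2 .$$

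Sum over $J$ and apply (S.3), with $D=\nabla u-b$ or $D=\nabla u-\nabla_Su$. ∎

The next estimate is of Fefferman–Phong type (Fefferman, 1983). It bounds the local size of a residual by its slope.

**Lemma S.2.** *For $w\in H^s$ there are $c_I\ge0$ with*

$$|I|^{-1}\|w\|_I\le C\|\nabla w\|_I+c_I,\qquad\lambda\sum_Ic_I^2\le C\big(\lambda\|w\|_s^2+\|w\|_{*,\lambda}^2\big).$$

*Proof.* It suffices to treat scalar $w$. For regular $R$, choose a bump $0\le\psi_R\le1$, smooth at scale $|R|$, equal to one on $7R$ and supported in $9R$. Put

$$m_R=\frac{\int\psi_Rw\,dQ}{\int\psi_R\,dQ},\qquad u=\sum_R\frac{\mu_Rm_R}{\int\psi_R\,dQ}\,\psi_R .$$

Then $\langle w,u\rangle_Q=\sum_R\mu_Rm_R^2$. By (C1), bounded overlap and (S.3), $\|u\|_{\emptyset,\lambda}^2\le C\sum_R\mu_Rm_R^2$. Together with (C2), this gives

$$\sum_I\mu_Im_{I^\circ}^2\le C\|w\|_{*,\lambda}^2 .$$

Extend $w$ boundedly to $H^s(\mathbb R^d)$. For a cube $A$, let $p_A$ be the affine function with the same mean and mean gradient as $w$ on $A$. Put $G=|\nabla^2w|$ if $t=1$. Otherwise put

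$$G(x)^2=\int|\nabla w(x)-\nabla w(y)|^2|x-y|^{-d-2t}dy .$$

Then $\|G\|_{L^2}\le C\|w\|_s$, and Poincaré's inequality gives $(|w-p_A|)_A\le C|A|^sG_A$.

Fix $q$ with $\max(1,d/s)<q<2$. Telescope over nested cubes shrinking to any point of $30I$, and use Hölder's inequality, to get

$$r_I:=\sup_{30I}|w-p_I|\le C|I|^s\sum_{k\ge0}2^{-k(s-d/q)}\big((G^q)_{30I}\big)^{1/q}\le C|I|^s\inf_I\big(\mathcal M(G^q)\big)^{1/q}.$$

Here $\mathcal M$ is the Hardy–Littlewood maximal operator. It is bounded on $L^{2/q}$, so $\sum_I\mu_Ir_I^2\le C\lambda\|w\|_s^2$.

Since $m_{I^\circ}$ is an average of values of $w$ on $30I$,

$$|w_I|\le|m_{I^\circ}|+r_I+C|I|\,|(\nabla w)_I| .$$

Also $|I|^{-1}\|w\|_I\le C(|I|^{d/2-s}|w_I|+\|\nabla w\|_I)$. Take $c_I=C|I|^{d/2-s}(|m_{I^\circ}|+r_I)$. ∎

Let $E$ and $F$ be separable Hilbert spaces. A **gate** is a map $\Theta$ from $E^d\times F$ to linear contractions on $E$ such that

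$$|\xi|\,\|\Theta(\xi)-\Theta(\xi')\|\le L|\xi-\xi'|.$$

Any contraction-valued map that is homogeneous of degree zero and Lipschitz on the unit sphere is a gate, whatever its value at $0$. In our applications $L$ is an absolute constant.

Given a field $\xi=(v,v')\in H^t(\mathcal X;E^d\times F)$, choose $x_I\in I$ with $|\xi(x_I)-\xi_I|^2\le(|\xi-\xi_I|^2)_I$. This can be done outside any prescribed null set. Put

$$\bar\Theta=\sum_I\varphi_I\,\Theta(\xi(x_I)).$$

Below, $\Theta$ acts on each of the $d$ columns of $v$.

**Lemma S.3.** *For $w\in H^s(\mathcal X;E)$,*

$$\|\bar\Theta w,\Theta(\xi)v\|_\lambda\le C\big(\|w,v\|_\lambda+\sqrt\lambda\,\|\xi\|_t+\|w\|_{*,\lambda}\big).$$

*Proof.* The map $\xi\mapsto\Theta(\xi)v$ is Lipschitz, so $\|\Theta(\xi)v\|_t\le C\|\xi\|_t$. Also $|\bar\Theta w|\le|w|$. By (S.3), it remains to bound $\lambda\sum_I\|D\|_I^2$ for $D=\nabla(\bar\Theta w)-\Theta(\xi)v$. With $\Theta_I=\Theta(\xi(x_I))$,

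$$D=\bar\Theta(\nabla w-v)+(\Theta_I-\Theta(\xi))v+(\bar\Theta-\Theta_I)v+(\nabla\bar\Theta)w .$$

Put $\alpha_I=\sum_{J\sim I}[\xi]_{J^*}$. By (S.4), $\|\xi-\xi(x_I)\|_I\le C[\xi]_{I^*}$. Hence $|\xi(x_J)-\xi(x_I)|\le C|I|^{t-d/2}\alpha_I$ for $J\sim I$. It follows that on $I^*$, for $k\le2$,

$$|I|^k\|\nabla^k(\bar\Theta-\Theta_I)\|\le C\delta_I,\qquad\delta_I=\min\big(1,\ |I|^{t-d/2}\alpha_I/|\xi(x_I)|\big),$$

with $\delta_I=1$ if $\xi(x_I)=0$. Since $\|v\|_I\le C(|I|^{d/2-t}|\xi(x_I)|+\alpha_I)$, we have $\delta_I\|v\|_I\le C\alpha_I$.

We bound the four terms of $D$ in the norm $\|\cdot\|_I$.

- The first is at most $C\|\nabla w-v\|_I$.
- The second is a Lipschitz function of $\xi$ that vanishes at $\xi(x_I)$, so it is at most $C\alpha_I$.
- The third is at most $C\delta_I\|v\|_I\le C\alpha_I$.
- The fourth is at most $C\delta_I|I|^{-1}\|w\|_I$. By Lemma S.2, this is at most $C(\|\nabla w-v\|_I+\alpha_I+c_I)$.

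Square and sum, using $\sum_I\alpha_I^2\le C\|\xi\|_t^2$. ∎

### S-2.3 Reference functions

Let $\lambda_j=K^{-j}$, where $K$ is a large power of two, and write $j$ for $\lambda_j$ in subscripts. By Lemma S.1, the norms $\|\cdot,\cdot\|_j$ and $\|\cdot\|_{S,j}$ contract by a factor $\delta=CK^{-1/(2s)}$ at each step. We require $\delta\le1/2$, and we fix $K$ in the proof of Lemma S.4.

Let $R_j^Sg$ minimize $\|g-u\|_Q^2+\|u\|_{S,j}^2$ over $u\in H^s$. The map $R_j^S$ is linear, and

$$\langle g-R_j^Sg,u\rangle_Q=\langle R_j^Sg,u\rangle_{S,j}. \tag{S.5}$$

From $j$ to $j+1$, the minimum value decreases by at least $\frac34\|R_j^Sg\|_{S,j}^2$. Therefore

$$\sum_{j\ge0}\|R_j^Sg\|_{S,j}^2\le\tfrac43\|g\|_Q^2. \tag{S.6}$$

**Lemma S.4.** *For $K$ large enough, the following holds for every $S$ and every scalar $g\in L^2(Q)$. There are functions $z_j$ and fields $\zeta_j$, the latter with zero coordinates outside $S$, such that*

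$$\sum_j\big(\|z_j\|_Q^2+\|z_j,\zeta_j\|_j^2\big)\le C\|g\|_Q^2,\qquad|\nabla_SR_j^Sg|^2\le25\sum_{k\le j}|\zeta_k|^2\quad\text{Lebesgue-a.e.}$$

*Proof.* Put $u_j=R_j^Sg$ and $a_j=\|u_j\|_{S,j}$. We use the scalar gates $\theta$ and $\theta^2$, where

$$\theta(v,B)=\min\{1,(|v|/|B|-1)_+\},$$

with $\theta(v,0)=1$ for $v\ne0$ and $\theta(0,0)=0$.

*Slopes.* Start with $p_{-1}=0$ and $B_{-1}=0$, and define

$$v_j=\nabla_Su_j-p_{j-1},\qquad\theta_j=\theta(v_j,B_{j-1}),\qquad\zeta_j=\theta_jv_j,$$

$$p_j=p_{j-1}+\theta_j^2v_j,\qquad B_j=(B_{j-1}^2+|\zeta_j|^2)^{1/2}.$$

Then $|\nabla_Su_j-p_j|=(1-\theta_j^2)|v_j|\le2B_{j-1}$. Where $\theta_j>0$ we have $|v_j|>B_{j-1}$, and so $B_j-B_{j-1}\ge\theta_j^2|v_j|/3$. Hence $|p_j|\le3B_j$ and $|\nabla_Su_j|\le5B_j$. This is the second assertion.

*Functions.* Form $\bar\theta$ and $\overline{\theta^2}$ at level $\lambda_j$ from the field $\xi=(v_j,B_{j-1})$, using the same points $x_I$. By Jensen's inequality, $\bar\theta^{\,2}\le\overline{\theta^2}\le1$. Start with $h_{-1}=0$, and define

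$$y_j=u_j-h_{j-1},\qquad q_j=R_j^\emptyset y_j,\qquad w_j=y_j-q_j,$$

$$z_j=\bar\theta w_j,\qquad h_j=h_{j-1}+q_j+\overline{\theta^2}\,w_j .$$

Put $\beta_j=\|q_j\|_{\emptyset,j}$. By (S.5),

$$\|w_j\|_{*,j}\le\beta_j,\qquad\|y_j\|_Q^2-\|w_j\|_Q^2\ge2\beta_j^2 .$$

Since $u_j-h_j=(1-\overline{\theta^2})w_j$, it follows that

$$\|u_j-h_{j-1}\|_Q^2-\|u_j-h_j\|_Q^2\ge2\beta_j^2+\|z_j\|_Q^2. \tag{S.7}$$

*Smoothness.* Let $N_j=\|h_j,p_j\|_j+\sqrt{\lambda_j}\,\|B_j\|_t$ and $N_{-1}=0$. We have

$$\|w_j,v_j\|_j\le\sqrt2\,a_j+\delta N_{j-1}+\beta_j,\qquad\|B_j\|_t\le\|B_{j-1}\|_t+\|\zeta_j\|_t .$$

Applying Lemma S.3 to both gates gives

$$N_j+\|z_j,\zeta_j\|_j\le C_1(a_j+\beta_j+\delta N_{j-1}),$$

where $C_1$ does not depend on $K$. Fix $K$ so that $C_1\delta\le1/2$. Then, for every $n$,

$$\sum_{j\le n}\big(N_j^2+\|z_j,\zeta_j\|_j^2\big)\le C\sum_{j\le n}(a_j^2+\beta_j^2). \tag{S.8}$$

*Summation.* The left side of (S.7) equals

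$$\|g-h_{j-1}\|_Q^2-\|g-h_j\|_Q^2-2\langle g-u_j,h_j-h_{j-1}\rangle_Q .$$

The fields $p_j$ vanish outside the coordinates in $S$. So (S.5) bounds the inner product in absolute value by $a_j(N_j+N_{j-1})$. Sum (S.7) over $j\le n$, and use (S.6) and (S.8):

$$\sum_{j\le n}\big(2\beta_j^2+\|z_j\|_Q^2\big)\le C\|g\|_Q^2+C\|g\|_Q\Big(\sum_{j\le n}\beta_j^2\Big)^{1/2}.$$

Thus $\sum_j(\beta_j^2+\|z_j\|_Q^2)\le C\|g\|_Q^2$. Now (S.8) gives the first assertion. ∎

### S-2.4 Induction on the free directions

We prove by induction on the size of $S$ that

$$\big\|\sup_j|R_j^Sf|\big\|_Q\le C\|f\|_Q\qquad\text{for all }f\in L^2(Q). \tag{S.9}$$

**The case $S=\emptyset$.** Put $u_j=R_j^\emptyset f$, $a_j=\|u_j\|_{\emptyset,j}$, $M_j=\max(0,u_0,\dots,u_j)$ and $M_{-1}=0$. Pointwise,

$$\tfrac12M_n^2\le\sum_{j\le n}(M_j-M_{j-1})u_j=M_nu_n-\sum_{j<n}M_j(u_{j+1}-u_j). \tag{S.10}$$

Using the cells at level $\lambda_j$, let $\bar M_j=\sum_I\varphi_I\,(M_j)_I$. On $I^*$,

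$$|M_j-\bar M_j|+|I|\,|\nabla\bar M_j|+|I|^2|\nabla^2\bar M_j|\le C\sum_{J\sim I}\operatorname{osc}_{J^*}M_j .$$

Also $(\operatorname{osc}M_j)^2\le\sum_{k\le j}(\operatorname{osc}u_k)^2$ on any set. So $Q(I)\le\mu_I$, (S.3) and (S.4) give

$$\|M_j-\bar M_j\|_Q^2+\|\bar M_j\|_{\emptyset,j}^2\le C\sum_{k\le j}\|u_k\|_{\emptyset,j}^2\le C\sum_{k\le j}4^{k-j}a_k^2 .$$

The sum over $j$ of the right side is at most $C\|f\|_Q^2$. By (S.5),

$$|\langle\bar M_j,u_{j+1}-u_j\rangle_Q|\le\|\bar M_j\|_{\emptyset,j}(a_j+a_{j+1}).$$

Moreover, $\sum_j\|u_{j+1}-u_j\|_Q^2\le\|f\|_Q^2$, because the minimum value defining $u_j$ decreases by at least $\|u_{j+1}-u_j\|_Q^2$ at each step. Integrating (S.10) and using $\|u_n\|_Q\le\|f\|_Q$, we get

$$\tfrac12\|M_n\|_Q^2\le\|M_n\|_Q\|f\|_Q+C\|f\|_Q^2 .$$

Apply this to $f$ and $-f$, and let $n\to\infty$.

**The induction step.** Let $S\ne\emptyset$. The *children* of a function $g$ are the pairs $(\varepsilon z_j,\varepsilon\zeta_j)$ given by Lemma S.4, for all $j\ge0$ and all subsets of $S$. We say that such a child is *born at time $j$*. Choose the constant $\varepsilon>0$ so that the sum of $\|\varepsilon z_j\|_Q^2+\|\varepsilon z_j,\varepsilon\zeta_j\|_j^2$ over all children is at most $\frac12\|g\|_Q^2$.

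Take the children of $f$, then the children of their function components, and so on. This gives a countable family $(z^\alpha,\zeta^\alpha)$, with birth times $j_\alpha$, such that

$$\sum_\alpha\big(\|z^\alpha\|_Q^2+\|z^\alpha,\zeta^\alpha\|_{j_\alpha}^2\big)\le\|f\|_Q^2. \tag{S.11}$$

Define the $\ell^2$-valued function $Z_j=(z^\alpha1_{\{j_\alpha\le j\}})_\alpha$ and the field $\mathcal Z_j=(\zeta^\alpha1_{\{j_\alpha\le j\}})_\alpha$. By (S.11) and the contraction of the norms,

$$\sum_j\|Z_j,\mathcal Z_j\|_j^2\le C\|f\|_Q^2 .$$

The family contains the children of each of its members. So Lemma S.4 gives, for all $S'\subset S$,

$$|\nabla_{S'}R_j^{S'}f|+|\nabla_{S'}R_j^{S'}Z_j|\le C|\mathcal Z_j|\quad\text{Lebesgue-a.e.} \tag{S.12}$$

Fix $j$. For $i\in S$, write $S_i=S\setminus\{i\}$. Define a function with values in $E=\mathbb R\oplus\ell^2$, and a field with values in $E^d$, by

$$W_i=\big(R_j^Sf-R_j^{S_i}f,\ \ Z_j-R_j^{S_i}Z_j\big),$$

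$$v_i=\big(\nabla_SR_j^Sf-\nabla_{S_i}R_j^{S_i}f,\ \ \mathcal Z_j-\nabla_{S_i}R_j^{S_i}Z_j\big).$$

Note that $\|\cdot\|_{S,j}\le\|\cdot\|_{S_i,j}\le\|\cdot\|_{\emptyset,j}$. By (S.5), (S.6) and (S.11), there are numbers $A_j$ with $\sum_jA_j^2\le C\|f\|_Q^2$ such that

$$\|W_i,v_i\|_j\le A_j,\qquad|\langle W_i,u\rangle_Q|\le A_j\|u\|_{S_i,j}\quad\text{for all }u\in H^s(\mathcal X;E). \tag{S.13}$$

In particular, $\|W_i\|_{*,j}\le A_j$.

Let $\xi=(v_i)_{i\in S}$. Write the $i$th column of $v_i$ as $n_i=(n_i',n_i'')\in\mathbb R\oplus\ell^2$. Then $n_i''$ is the $i$th column of $\mathcal Z_j$. Define

$$\Theta_i(\xi)=\frac{|n_i''|}{|\xi|}\Big(\mathrm{Id}-\frac{n_i\otimes n_i}{|n_i|^2}\Big),$$

with $\Theta_i(0)=\mathrm{Id}$, and $\Theta_i(\xi)=0$ if $n_i=0$ and $\xi\ne0$. This is a gate, because $|n_i''|\le|n_i|$. Use the same points $x_I$ for all $i$, chosen where (S.12) holds.

The gate annihilates the $i$th column of $v_i$. So the columns of $\Theta_i(\xi)v_i$ outside $S_i$ vanish, and Lemma S.3 gives $\|\bar\Theta_iW_i\|_{S_i,j}\le CA_j$. Using this function in (S.13),

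$$\int\langle W_i,\bar\Theta_iW_i\rangle_E\,dQ\le CA_j^2. \tag{S.14}$$

Fix a cell $I$. We claim that for some $i\in S$ and all $W=(W',W'')\in E$,

$$|W'|^2\le C\big(|W''|^2+\langle W,\Theta_i(\xi(x_I))W\rangle_E\big).$$

This is clear if $\xi(x_I)=0$. Otherwise, (S.12) provides an $i$ with $|n_i''|\ge|\xi|/C$ at $x_I$. Write $W=\rho n_i+r$ with $r\perp n_i$. The quadratic form is at least $|r|^2/C$, and

$$|\rho n_i'|\le C|\rho n_i''|\le C(|W''|+|r|).$$

This proves the claim.

Each $\Theta_i$ is positive semidefinite, and $\varphi_I\ge1/C$ on $I$. Therefore, at every point of $\mathcal X$,

$$|R_j^Sf|^2\le C\sum_{i\in S}\Big(|R_j^{S_i}f|^2+\sum_\alpha|z^\alpha-R_j^{S_i}z^\alpha|^2+\langle W_i,\bar\Theta_iW_i\rangle_E\Big).$$

Take the supremum over $j$ and integrate. The first two terms are controlled by (S.11) and the induction hypothesis, applied to $f$ and to each $z^\alpha$. The last is controlled by summing (S.14) over $j$. This proves (S.9).

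**Completion of the proof.** Take $S=\{1,\dots,d\}$ and $u_j=R_j^Sf$. By (S.5) and (A5), $\|f-u_j\|_-\le C\lambda_j\|u_j\|_s$. If $K^j\le2^k<K^{j+1}$, then (S.2) gives

$$\|\Lambda_kf-u_j\|_Q^2\le C\lambda_j\|u_j\|_s^2 .$$

By (S.6), these bounds sum over $k$ to at most $C\|f\|_Q^2$. So (S.9) implies the maximal inequality. Almost everywhere convergence holds for finite combinations of eigenfunctions, and hence for all $f$ by density. ∎

## S-3 Proof of Theorem 1

Multiplying the responses, $\eta$ and $\sigma$ by a power of two only shifts the index of $\Lambda_j$. By (S.1) and (S.2), such a shift changes $\bar\eta_j$ by a square summable amount. So we may assume $c(x,x)\le1$. Constants may now depend on the kernel and on the law of $(X,Y)$.

Put $\phi_x=c(\cdot,x)$, $\beta=1+d/\gamma$ and $\kappa=1/(1+\beta)$. By (A3), the following holds.

- **(P)** For $0<r\le1$, $\mathcal X$ splits into at most $Cr^{1-\beta}$ sets, on each of which $\|\phi_x-\phi_y\|_H^2\le r/4$.

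### S-3.1 Leverage estimates

Let $N=2^j$ with $j\ge1$. On $H$, define $\mathsf B=\mathrm{Id}+N\,E[\phi_X\otimes\phi_X]$ and $\psi_x=\mathsf B^{-1/2}\phi_x$. Put

$$V_j(x)=\|\psi_x\|_H^2=\sup\{u(x)^2:\|u\|_H^2+N\|u\|_Q^2\le1\}\le1 .$$

Since $N\,E[\psi_X\otimes\psi_X]\le\mathrm{Id}$, every $z\in H$ and every random variable $U$ satisfy

$$\int|\langle z,\psi_x\rangle_H|^2dQ\le\|z\|_H^2/N,\qquad\|E[U\psi_X]\|_H^2\le E|U|^2/N. \tag{S.15}$$

On a set $A$ from (P) with $Q(A)\ge4/(Nr)$, we have $V_j\le r$. Hence

$$Q(V_j>r)\le Cr^{-\beta}2^{-j},\qquad\int V_j\,dQ\le C2^{-\kappa j}. \tag{S.16}$$

**Lemma S.5.** *The numbers*

$$b_j=2^{-j}\|\bar\eta_j\|_H^2+2^j\|\eta_0-\bar\eta_j\|_-^2+E[(Y-\bar\eta_j(X))^2V_j(X)]$$

*are summable.*

*Proof.* The first two terms are covered by (S.1). Next,

$$E[Y^2V_j(X)]\le C2^{-\kappa j/2}+E[Y^2;\,Y^2>2^{\kappa j/2}],$$

which is summable by (A2).

Finally, write $\bar\eta_j=\sum_{k=0}^jg_k$ with $g_k=\bar\eta_k-\bar\eta_{k-1}$. Then $\|g_k\|_\infty^2\le2^k\|g_k\|_Q^2$. Splitting at $V_j=2^{-\kappa(j-k)}$ and using (S.16),

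$$\int g_k^2V_j\,dQ\le C2^{-\kappa(j-k)}\|g_k\|_Q^2 .$$

The triangle inequality and Young's convolution inequality give $\sum_j\int\bar\eta_j^2V_j\,dQ<\infty$. ∎

**Lemma S.6.** *Let $\Gamma'\ge1$ be the least number such that*

$$\|u\|_H^2+N\|u\|_Q^2\le\Gamma'\Big(\|u\|_H^2+\sum_{i\le N/2}u(X_i)^2\Big)\quad\text{for all }u\in H.$$

*Every moment of $\Gamma'$ is bounded uniformly in $N$.*

*Proof.* We use the matrix Rosenthal inequality (Mackey et al., 2014, Corollary 7.4). For independent centred Hermitian matrices $M_i$ and $q\in\{4,6,8,\dots\}$, it gives

$$E\operatorname{tr}\Big(\sum M_i\Big)^{2q}\le C_q\Big(\operatorname{tr}\Big(\sum EM_i^2\Big)^q+\sum E\operatorname{tr}M_i^{2q}\Big).$$

The constant does not depend on the dimension, so finite-rank approximation extends this to the operators below.

Let $T_i=1_{\{V_j(X_i)\le r\}}\psi_{X_i}\otimes\psi_{X_i}$ and $\Delta=\|\sum_{i\le N/2}(T_i-ET_i)\|$. For a unit eigenvector $e$ of $ET_1^2$, the measure $N\langle\psi_x,e\rangle_H^2\,dQ$ has mass at most one. Apply Jensen's inequality to it and sum over $e$ to get

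$$\operatorname{tr}(NET_1^2)^q\le N\int_{\{V_j\le r\}}V_j^{q+1}dQ .$$

The same integral bounds $NE\operatorname{tr}T_1^{2q}$. So (S.16) gives $E\Delta^{2q}\le C_qr^{q+1-\beta}$ for large $q$.

Suppose $\Delta\le1/4$ and $\|u\|_H^2+N\|u\|_Q^2=1$. Splitting the integral at $V_j=r$ gives

$$1\le(1+Cr^{-\beta})\|u\|_H^2+2\sum_{i\le N/2}u(X_i)^2+\tfrac12 .$$

Thus $P(\Gamma'>Cr^{-\beta})\le C_qr^{q+1-\beta}$ for all large even $q$. ∎

### S-3.2 The conditional posterior mean

Given $\sigma^2=v$, the posterior mean is

$$m_{n,v}=\Big(v+\sum_{i\le n}\phi_{X_i}\otimes\phi_{X_i}\Big)^{-1}\sum_{i\le n}Y_i\phi_{X_i}.$$

**Lemma S.7.** *For every compact interval $J\subset(0,\infty)$,*

$$E\int\max_{N\le n\le2N}\ \sup_{v\in J}|m_{n,v}-\bar\eta_j|^2\,dQ\le Cb_j .$$

*Proof.* The function $m_{n,v}(x)$ is holomorphic in $\operatorname{Re}v>0$. By the mean value property, it suffices to prove the bound for fixed complex $v$, uniformly on compact subsets of that half-plane. Unmarked norms and inner products are those of the complexification of $H$.

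Let $\Gamma''$ be the analogue of $\Gamma'$ for the indices $N/2<i\le N$, and put $\Gamma=\min(\Gamma',\Gamma'')$. Write $\psi_i=\psi_{X_i}$ and $U_i=Y_i-\bar\eta_j(X_i)$, and define

$$A_n=v\mathsf B^{-1}+\sum_{i\le n}\psi_i\otimes\psi_i,\qquad y_n=\sum_{i\le n}U_i\psi_i-v\mathsf B^{-1/2}\bar\eta_j,\qquad z_n=A_n^{-1}y_n .$$

Then $m_{n,v}(x)-\bar\eta_j(x)=\langle z_n,\psi_x\rangle$. For $n\ge N$ we have $\operatorname{Re}A_n\ge(C\Gamma)^{-1}\mathrm{Id}$, and so $\|A_n^{-1}\|\le C\Gamma$. Moreover,

$$E\|U_i\psi_i\|^2\le b_j,\qquad\|E[U_i\psi_i]\|^2\le b_j/N,\qquad\|\bar\eta_j\|^2\le Nb_j .$$

Split the sum in $y_n$ at $N/2$. The first part is independent of $\Gamma''$, and the second is independent of $\Gamma'$. By Lemma S.6, $E[\Gamma^6\|y_n\|^2]\le CNb_j$. Hence

$$E[\Gamma^4\|z_n\|^2]\le CNb_j\qquad(N\le n\le2N). \tag{S.17}$$

With $\psi=\psi_{n+1}$ and $U=U_{n+1}$, the increment $d_n=z_{n+1}-z_n$ is

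$$d_n=(U-\langle z_n,\psi\rangle)A_{n+1}^{-1}\psi=A_n^{-1}\big[U\psi-\{\vartheta U+(1-\vartheta)\langle z_n,\psi\rangle\}\psi\big].$$

Here $\vartheta=\langle A_{n+1}^{-1}\psi,\psi\rangle$ satisfies $|\vartheta|\le C\Gamma V_j(X_{n+1})$. Let $E_n$ denote expectation given $D_n$. Applying (S.15) to the first and second expressions for $d_n$, respectively,

$$E_n\|d_n\|^2\le C\Gamma^2\Big(b_j+\frac{\|z_n\|^2}N\Big),\qquad\|E_nd_n\|^2\le\frac{C\Gamma^4}N\Big(b_j+\frac{\|z_n\|^2}N\Big).$$

For each $x$, apply Doob's inequality to the martingale part of $\langle z_n,\psi_x\rangle$, and Cauchy–Schwarz to its drift. Integrating over $x$ with (S.15),

$$E\int\max_{N\le n\le 2N}|\langle z_n,\psi_x\rangle|^2dQ\le\frac CN\,E\Big[\|z_N\|^2+\sum_{n=N}^{2N-1}\big(\|d_n\|^2+N\|E_nd_n\|^2\big)\Big].$$

By (S.17), the right side is at most $Cb_j$. ∎

### S-3.3 The posterior of the scale

**Lemma S.8.** *Almost surely, the posterior of $\sigma$ converges weakly to the point mass at $\sigma_0$.*

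*Proof.* Let $K_n=(c(X_i,X_k))_{i,k\le n}$ and $\mathsf S_v=K_n(K_n+v)^{-1}$. For $y\in\mathbb R^n$, put

$$\rho_n(v;y)=\frac1ny^T(\mathrm{Id}-\mathsf S_v)y=\frac1n\min_{u\in H}\Big\{\sum_i(y_i-u(X_i))^2+v\|u\|_H^2\Big\}.$$

Write $\rho_n(v)$ when $y$ is the response vector. Up to a constant, the marginal likelihood $L_n(v)$ of $v=\sigma^2$ satisfies

$$-\frac2n\log L_n(v)=\log v+\frac{\rho_n(v)}v+\frac1n\log\det(\mathrm{Id}+K_n/v). \tag{S.18}$$

Apply (P) with $r=n^{-1/\beta}$. All but the largest $Cn^{1-1/\beta}$ eigenvalues of $K_n$ then have sum at most $n^{1-1/\beta}$. So, uniformly in $v\ge v_n=(\log n)^{-2}$, both $\operatorname{tr}\mathsf S_v$ and the log determinant are $O(n^{1-\kappa})$.

We claim that $\rho_n(v)\to\sigma_0^2$ almost surely, both for fixed $v$ and for $v=v_n$. The map $y\mapsto\rho_n(v;y)^{1/2}$ is a norm bounded by the root mean square. The contribution of $\eta_0$ tends to zero, by the minimum formula and density of $H$. By truncation, it remains to treat bounded, conditionally centred errors $\epsilon$.

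Given the covariates, $\epsilon^T\mathsf S_v\epsilon$ has mean and variance $O(\operatorname{tr}\mathsf S_v)$. Chebyshev's inequality and the Borel–Cantelli lemma give $\epsilon^T\mathsf S_v\epsilon/n\to0$. This proves the claim.

The function $\log v+\sigma_0^2/v$ has its unique minimum at $\sigma_0^2$, and it tends to infinity at both ends of $(0,\infty)$. For $v\ge v_n$, the right side of (S.18) is at least $\log v+\rho_n(v_n)/v$. Near $\sigma_0^2$, it is at most $\log v+\rho_n(2\sigma_0^2)/v+o(1)$. By (A4), the posterior mass of $\{v\ge v_n,\ |v-\sigma_0^2|>\varepsilon\}$ therefore tends to zero, and eventually $\int L_n\,d\pi_\sigma\ge e^{-Cn}$.

For $v<v_n$, we have $L_n(v)\le\sigma^{-n}\exp\{-n\rho_n(v_n)/(2v_n)\}$. By (A4), $\int\sigma^{-n}d\pi_\sigma\le e^{Cn\log n}$. Since $n/v_n=n\log^2n$, this region is negligible too. ∎

### S-3.4 Completion of the proof

By Lemmas S.5 and S.7, almost surely and for $Q$-almost every $x$,

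$$m_{n,v}(x)-\bar\eta_{\lfloor\log_2n\rfloor}(x)\to0\quad\text{uniformly for }v\in[\sigma_0^2/2,\,2\sigma_0^2].$$

Given $v$, the posterior of $\eta(x)$ is normal. If $k$ covariates lie within distance $\delta$ of $x$, its variance is at most $C\delta^\gamma+v/k$, as comparison with the average of their responses shows. So the variance tends to zero on the support of $Q$. Integrating over $v$ with Lemma S.8 proves Theorem 1. ∎

## S-4 Proof of Theorem 3

Part (i) follows from Theorems 1 and 2.

For part (ii), let $q$ be the density of $Q$. Let $u_j$ be an extension of $\bar\eta_j$ to $H^s(\mathbb R^d)$ with comparable norm, and put $h=2^{-j/(2s)}$.

Let $a_j(x)$ be the uniform distance, on the ball $B(x,h)$, from $u_j$ to the polynomials of degree less than $s$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding give $a_j(x)^2\le Ch^{2s-d}|u_j|^2_{H^s(B(x,h))}$. Integrating over $x$,

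$$\int a_j^2\,dx\le C2^{-j}\|\bar\eta_j\|_H^2 .$$

Fix a nonzero smooth bump $\psi\ge0$ supported in the unit ball. For multi-indices with $|\alpha|<s$, put $\psi_\alpha(z)=z^\alpha\psi(z)$ and

$$r_{j,\alpha}(x)=h^{-d}\int\psi_\alpha\big((y-x)/h\big)(\eta_0-\bar\eta_j)(y)\,dQ(y).$$

Convolution with $h^{-d}\psi_\alpha(\cdot/h)$ maps $L^2$ to $H^s$ with norm $O(h^{-s})$. By duality,

$$\int r_{j,\alpha}^2\,dx\le C2^j\|\eta_0-\bar\eta_j\|_-^2 .$$

So, by (S.1), $a_j(x)\to0$ and $r_{j,\alpha}(x)\to0$ for Lebesgue-almost every $x$.

Take such an $x$ that is interior to $\mathcal X$, has $q(x)>0$, and is a Lebesgue point of both $q$ and $q\eta_0$. These points have full $Q$-measure. If the polynomial $p_j$ attains $a_j(x)$, then

$$\int z^\alpha\psi(z)\{p_j(x+hz)-\eta_0(x)\}\,q(x+hz)\,dz\to0\qquad(|\alpha|<s).$$

The Gram matrix of the monomials under $\psi(z)q(x+hz)\,dz$ has a positive definite limit. Hence $p_j(x)\to\eta_0(x)$, and so $\bar\eta_j(x)\to\eta_0(x)$. Theorem 1 completes the proof. ∎

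## S-5 Proof of Theorem 4

For a probability measure on $N$ points of $\mathbb R$ and $1\le k\le N$, let $P_k$ denote least squares projection on the polynomials of degree less than $k$.

**Lemma S.9.** *For every $M$ there are a finitely supported probability measure $\nu$ on $\mathbb R$ and a function $G$ such that*

$$|G|\le1,\qquad\int G\,d\nu=0,\qquad\nu\big(\max_k|P_kG|>M\big)\ge1/12 .$$

*Proof.* *Splitting points.* Let $y$ range over $N$ points, the roots of a monic polynomial $\Omega$ of degree $N$. Let $b\in\{0,1\}$ be independent of $y$, and let $\chi(y)\ne0$. Consider the points

$$y+\varepsilon b\chi(y)/\Omega'(y).$$

At these points $\varepsilon^{-1}\Omega$ tends to $b\chi(y)$ as $\varepsilon\to0$. So for $k\le N$, the projections $P_k$ and $P_{N+k}$ converge, respectively, to the projections on

$$\{p(y):\deg p<k\}\qquad\text{and}\qquad\{g_1(y)+b\chi(y)p(y):g_1\text{ arbitrary},\ \deg p<k\}.$$

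*Unboundedness.* Write $Tg(y)=P_{k(y)}g(y)$ for a selection of orders $k(y)$. Let $\mathcal W$ be the supremum of $w=\int g\,Tg\,d\mu$ over finitely supported probability measures $\mu$, all selections, and all $g$ with $\|g\|_\mu=1$.

Fix $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$. Split the points with $\chi=1$ and $P(b=1)=\beta^2$. Define a new function and selection as follows.

- On $\{b=0\}$, take $\tilde g=g/\alpha$ and the order $k(y)$. In the limit, $T\tilde g=(\alpha+\beta)Tg$.
- On $\{b=1\}$, take $\tilde g=g/\beta$ and the order $N+k(y)$. In the limit, $T\tilde g=(\alpha+\beta)g+(\beta^{-1}-\alpha-\beta)Tg$.

Then $\|\tilde g\|^2=2$ and $\langle\tilde g,T\tilde g\rangle\to2\alpha^2w+\beta(\alpha+\beta)$. Hence

$$\mathcal W\ge\alpha^2\mathcal W+\beta(\alpha+\beta)/2 .$$

If $\mathcal W$ were finite, this would give $\mathcal W\ge\alpha/(2\beta)$ for all small $\beta$. So $\mathcal W=\infty$.

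*Normalization.* Choose $\mu$, $g$ and $T$ with $\|g\|_\mu=1$ and $L=\|Tg\|_\mu\ge2M$. Put $r=(1+g^2+(Tg/L)^2)^{1/2}$. Give $y$ the law $r^2\mu/3$, split with a fair $b$ and $\chi=1/r$, and take $G=(2b-1)g/r$.

At each point $(y,b)$, the value $P_{N+k(y)}G$ tends to $(2b-1)Tg(y)/r(y)$. This limit is bounded by $L$ in absolute value, and its second moment is $L^2/3$. So its absolute value exceeds $L/2$ with probability at least $1/3-1/4$. Take $\varepsilon$ small. ∎

Identify $[0,1]$ with an edge of $\mathcal X$. By (A6), derivative evaluations along this edge are bounded functionals on $H$, uniformly in the point for each order. Any finite set of distinct such functionals is linearly independent. Indeed, a linear relation would make a nonzero exponential polynomial vanish on a set of positive measure. So finitely many derivatives can be prescribed at finitely many points by a bounded linear map into $H$.

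Take $(\nu_l,G_l)$ from Lemma S.9 with $M=4^l$, and let $\omega_l\sim\nu_l$ be independent. With $\varepsilon_l$ to be chosen, define

$$X^{(l)}=\tfrac12+\sum_{i\le l}\varepsilon_i\omega_i,\qquad f_l=\sum_{i\le l}2^{-i}G_i(\omega_i),\qquad X=X^{(\infty)},\qquad f=f_\infty .$$

Suppose $\varepsilon_1,\dots,\varepsilon_{l-1}$ are fixed, and let $\varepsilon=\varepsilon_l$ be a small power of two. Take any order $k$ up to the support size of $\nu_l$. Choose $u=u_{l,k}\in H$ whose Taylor polynomial of degree $2k-1$, at each value $z$ of $X^{(l-1)}$, equals

$$f_{l-1}+2^{-l}(P_kG_l)\big((x-z)/\varepsilon\big).$$

We can do this with $\|u\|_H=O(\varepsilon^{1-k})$. Taylor's formula then gives

$$u(X^{(l)})=f_{l-1}+2^{-l}P_kG_l(\omega_l)+O(\varepsilon^{k+1}).$$

The residual $G_l-P_kG_l$ is orthogonal to polynomials of degree less than $k$. Expanding a test function $g$ at each $z$ therefore gives

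$$\sup_{\|g\|_H\le1}E\big[(f-u(X^{(l)}))\,g(X^{(l)})\big]=O(\varepsilon^k).$$

Here we could replace $f$ by $f_l$, because the later $G_i$ have mean zero.

Define $j=j(l,k)$ by $2^{-j}=\varepsilon^{2k-1}$. Then $2^{-j}\|u\|_H^2=O(\varepsilon)$, and $2^j$ times the square of the last supremum is also $O(\varepsilon)$. Choose $\varepsilon_l$ so that these two quantities, summed over $k$, are less than $2^{-l}$.

The supremum changes continuously when $X^{(l)}$ is perturbed uniformly. So we can choose all later $\varepsilon_i$ small enough that this strict bound persists with $X$ in place of $X^{(l)}$, and that

$$|u_{l,k}(X)-f_{l-1}-2^{-l}P_kG_l(\omega_l)|\le1 .$$

We also make the $\varepsilon_l$ decrease fast enough that $(\omega_l)_l\mapsto X$ is a continuous injection into $(0,1)$. Then $f$ is a continuous function of $X$ on a compact set. Extend it to a continuous $\eta_0$ on $\mathcal X$, and let $Q$ be the law of $X$.

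By (S.2), $\sum_{l,k}\|\bar\eta_{j(l,k)}-u_{l,k}\|_Q^2<\infty$. So these differences are bounded in $(l,k)$ at $Q$-almost every point. By independence and the Borel–Cantelli lemma, $\max_k|P_kG_l(\omega_l)|>4^l$ for infinitely many $l$, almost surely. For those $l$, we have $\max_k|u_{l,k}(X)|\ge2^l-2$.

Hence $\limsup_j|\bar\eta_j(X)|=\infty$ almost surely. The statement about $F_n^x$ now follows from Theorem 1. ∎
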